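# The Cost of Keeping a Heap Canonical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checkers for pointer programs identify heaps that differ only in the names of their objects, usually by renaming each heap into a canonical representative of its isomorphism class. An assignment changes one pointer, so one would like it to change only a small part of the representative.

We prove that no choice of representatives achieves this in general. We give a fixed program with two fields and seven variables, and state spaces of heaps with at most $n$ objects, in which a constant fraction of the transitions change $\Omega(n)$ objects under every choice of representatives. These heaps have bounded in-degree, and no garbage is created. Renaming the whole heap is therefore optimal for the worst step, up to a constant factor, even with randomization. Along a single execution, chosen independently of the representatives, we prove an amortized lower bound of $\Omega(\sqrt n)$. Conversely, for fixed sets of variables and fields we construct random representatives for which every step that creates no garbage changes $O(s+\log^5 n)$ objects in expectation. Here $s$ counts the pointers beyond the first into each object. The dependence on $s$ is optimal.

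## 1 Introduction

A pointer program cannot observe the identities of its objects, except by comparing them. A model checker should therefore visit only one heap from each isomorphism class. A simple way to ensure this is to renumber the objects in traversal order after every step. The drawback is that a single assignment may then rename the whole heap, which has to be rewritten and hashed again.

Rot, Asăvoae, de Boer, Bonsangue and Lucanu [19] approach the problem from the other side. Their semantics for the language Shylock reuses identities on demand and renames objects only when names clash. They contrast this with the normal forms of Bouajjani, Fratani and Qadeer [2], and leave open whether their semantics keeps exactly one representative of each class. For their particular rule a small example shows that it does not. The question behind it is whether *any* rule can have both properties: one representative per class, and few changes per step.

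In this paper we show that none can. A *canonical naming* is an arbitrary choice of one heap from each isomorphism class. The *cost* of a step is the number of objects at which the representatives before and after it differ. For heaps with at most $n$ objects the cost is at most $2n$.

Our main result (Theorem 1) gives a fixed program, and for each large $n$ a state space, in which the average cost of a transition is $\Omega(n)$ for every canonical naming. The naming need not be computable, and it may be designed for this very program. It follows that every randomized canonical naming has an assignment of expected cost $\Omega(n)$. An average over all transitions is the relevant quantity for an exhaustive search. For the average along one execution, chosen independently of the naming, we obtain the weaker bound $\Omega(\sqrt n)$ (Theorem 2).

We then show that the cost comes from aliasing. Let $s$ be the number of pointers beyond the first into each object. For fixed sets of variables and fields we give a randomized canonical naming under which every step that creates no garbage has expected cost $O(s+\log^5 n)$ (Theorem 3). With at least two fields and seven variables, the optimal expected cost of the worst such step is thus $\Theta(s)$ for $\log^5 n\le s\le n$. All these bounds concern representatives that are themselves heaps, and they count changed objects rather than running time.

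The main difficulty is that heaps have very little symmetry. Every object is reached from a variable along a path of fields, and this path determines its image under any isomorphism. We build a long list together with a large modification of it that cannot be detected, up to isomorphism, from any small fraction of the bits stored in its pointers. The construction uses expanders that respect the order of the list.

**Structure of the paper.** After a discussion of related work, Section 2 defines canonical namings. Section 3 constructs a system of linear equations along a list. Section 4 turns it into heaps and proves the lower bounds. Section 5 proves the upper bound, and Section 6 concludes.

**Related work.** Iosif [11] canonicalizes heaps by depth-first traversal. The work closest to our question is that of Musuvathi and Dill [15]. They observed that small changes can alter much of the depth-first order, and designed an incremental algorithm, implemented in CMC and Zing, to keep the change in the representative small. Theorem 1 shows that no algorithm of this kind has a sublinear guarantee for all programs. This includes algorithms that choose representatives as the search proceeds. Canonical representations are also studied under the name of history independence [16]. We know of no earlier lower bound for canonical namings of heaps.

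Our proof draws on several other areas. Encoding linear equations in graphs goes back to Cai, Fürer and Immerman [5], and a version robust to edge changes is due to O'Donnell, Wright, Wu and Zhou [17]. We use robustly rigid graphs in the manner of Goldreich and Wigderson [8]. Our Fourier argument is a variant of the one by which Khot and Naor [13] show that quotients of the cube embed badly into $\ell_1$. These constructions do not have to make every vertex reachable along fields.

To meet that requirement we follow the pattern of the quantum codes of Hastings, Haah and O'Donnell [9] and of Panteleev and Kalachev [18], which combine a repetition code with an expander code [20]. In [18] the expander is built from cyclic shifts, which requires logarithmically many separate cycles. We need a single cycle. We therefore use the monotone expanders of Bourgain and Yehudayoff [3], in the form proved by Boutonnet, Ioana and Salehi Golsefidy [4]. These maps do not commute with shifts, and Lemma 2 supplies the argument that this requires. The theorem quoted from [4] is the only deep result we use. For background on expanders see [10].

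The upper bound combines known tools: locally consistent parsing of strings [14, 12, 7], heavy paths [21], and memoryless assignment of workers to tasks [1]. Parsing was used for a similar purpose in [6], to embed string edit distance with moves into $\ell_1$.

## 2 Canonical namings: one representative for each heap

Fix finite sets $V$ of variables and $F$ of fields. A *heap* $H$ consists of a finite set of *objects*, which are natural numbers, a value for each variable, and a value $o.f$ for each object $o$ and field $f$. A value is an object or $nil$. Every object must be reachable from a variable along fields. A *pointer* is a pair $(o,f)$ with $o.f\ne nil$, and the *in-degree* of an object is the number of pointers to it.

As in [19], a *step* executes one of the statements
$$u:=v.f,\qquad u.f:=v,\qquad u:=\mathrm{new}.$$
The constant $nil$ may be read like a variable, with $nil.f=nil$. Objects that become unreachable are *garbage* and are dropped. A *command* $B$ is a finite sequence of assignments, and $B(H)$ is its result on $H$. Our lower bounds use only global variables, so the treatment of procedure calls does not affect them.

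We write $H\sim H'$ if some bijection between the objects preserves all variables and fields. The *record* of a number $m$ in $H$ is the tuple $(m.f)_{f\in F}$ if $m$ is an object of $H$, and the symbol *free* otherwise. Let $d(H,H')$ count the numbers whose records in $H$ and $H'$ differ. This function is symmetric and satisfies the triangle inequality.

**Definition 1.** A *canonical naming* is a function $\kappa$ on heaps such that $\kappa(H)\sim H$, and $H\sim H'$ implies $\kappa(H)=\kappa(H')$. The *cost* of passing from $H$ to $H'$ is $d(\kappa(H),\kappa(H'))$. A *randomized canonical naming* is a probability distribution on canonical namings.

If in-degrees are at most $\Delta$, renaming $t$ objects changes at most $(\Delta+2)t$ records. So on heaps of bounded in-degree, a cost of $\Omega(n)$ for a fixed command means that $\Omega(n)$ objects must be renamed after it.

**Example 1.** Shylock gives a new object the least unused identity. From the empty heap, the programs $u:=\mathrm{new};\,v:=\mathrm{new}$ and $v:=\mathrm{new};\,u:=\mathrm{new}$ then produce different isomorphic heaps. This rule is cheap but not canonical.

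Numbering objects in depth-first order is canonical but not cheap. Take a list in which the second field alternately holds $nil$ and a pointer to the object itself. Inserting an object at the front changes the record of almost every number. Section 5 shows that on lists this expense can be avoided. ∎

## 3 Hiding a bit along a list

We construct a system of linear equations over $\mathbb F_2$ with one vector unknown for each position of a cyclic list. Some equations say that neighbouring unknowns are equal. They will become the pointers that make the heap reachable. We show that every assignment violates a constant fraction of the equations, and that every contradiction uses a constant fraction of them.

**Expanding maps of the circle.** A *circle map* is a $C^1$ function $g:\mathbb R\to\mathbb R$ with $g(x+1)=g(x)+1$ and $\frac12\le g'\le2$. Its inverse is again a circle map. A set is *periodic* if it is measurable and invariant under $x\mapsto x+1$. For such a set $E$, let $|E|$ be the measure of $E\cap[0,1)$.

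The group $\mathrm{SL}_2(\mathbb R)$ acts on the projective line, which we identify with $\mathbb R/\mathbb Z$, by orientation-preserving diffeomorphisms. It acts unitarily on $L^2(\mathbb R/\mathbb Z)$ by $\pi(g)h=\sqrt{(g^{-1})'}\,\cdot(h\circ g^{-1})$. We use the following case of [4, Corollary C].

> For every neighbourhood $U$ of the identity in $\mathrm{SL}_2(\mathbb R)$ there are a finite nonempty set $T\subset U\cap \mathrm{SL}_2(\mathbb Q)$ and a finite-dimensional subspace of $L^2(\mathbb R/\mathbb Z)$ such that the operator
> $$P=\frac1{2|T|}\sum_{g\in T}\bigl(\pi(g)+\pi(g^{-1})\bigr)$$
> satisfies $\|Ph\|\le\frac12\|h\|$ for all $h$ orthogonal to that subspace.

**Lemma 1.** *For every $\eta>0$ there are $\beta\in(0,1]$ and circle maps $g_1,\dots,g_D$ such that every periodic $E$ with $|E|\le\beta$ satisfies*
$$\frac1D\sum_b|E\cap g_bE|\le\eta|E|\qquad\text{and}\qquad \frac1D\sum_b|E\cap g_b^{-1}E|\le\eta|E|.$$

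*Proof.* Choose $j\ge1$ with $2^{-j}\le\eta/4$. Choose a symmetric $U$ so small that all products of $j$ of its elements act with derivative in $[\frac12,2]$. Let $g_1,\dots,g_D$ be lifts to $\mathbb R$ of the products that occur, with multiplicity, when $P^j$ is expanded. On the circle this list is closed under inversion, so it suffices to prove the first inequality.

The operator $P$ is the sum of an operator of norm at most $\frac12$ and one of finite rank. Hence $P^j=P_0+P_1$, where $\|P_0\|\le\eta/4$ and $P_1$ has finite rank. For each fixed $h\in L^2$,
$$|\langle 1_E,h\rangle|\le|E|^{1/2}\|h1_E\|=o(|E|^{1/2})$$
uniformly as $|E|\to0$. So $|\langle P_11_E,1_E\rangle|\le\eta|E|/4$ whenever $|E|$ is at most some $\beta>0$. Then $\langle P^j1_E,1_E\rangle\le\eta|E|/2$. Finally, $\langle\pi(g_b)1_E,1_E\rangle\ge\frac12|E\cap g_bE|$. ∎

Put $\delta=1/100$ and $\eta=\delta^2/40000$. Fix $\beta$ and $g_1,\dots,g_D$ as in Lemma 1, and put $\alpha=\beta\delta/11200$. By repeating the list we may assume that $D=2k\ge100$ for an integer $k$. Let $\mathcal G$ be the list of the $2D$ maps $g_b$ and $g_b^{-1}$.

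A *pattern* is a function $\chi$ from $\mathbb R$ to a finite set, with finitely many jumps in each bounded interval, such that $\chi(x)=\chi(y)$ if and only if $\chi(x+1)=\chi(y+1)$. For a pattern we put
$$\Delta(t)=|\{x:\chi(x)\ne\chi(x+t)\}|.$$
This function is even and subadditive, and $\Delta(t)\to0$ as $t\to 0$. The next lemma says that a pattern is almost constant if its differences propagate along $\mathcal G$.

**Lemma 2.** *Let $\chi$ be a pattern and $A$ a periodic set with $|A|\le\alpha$. Suppose that for all $x,y\notin A$ with $\chi(x)\ne\chi(y)$, at least $2\delta D$ members $g$ of $\mathcal G$ satisfy $\chi(gx)\ne\chi(gy)$. Then $\int_0^1\Delta(t)\,dt\le28\alpha$.*

*Proof.* Let $q_T(x)$ be the fraction of points $y\in[x-T,x+T]$ with $\chi(y)\ne\chi(x)$, and let
$$Q(T)=\int_0^1q_T(x)\,dx=\frac1T\int_0^T\Delta(t)\,dt.$$
Then $Q(T)\to0$ as $T\to0$, and subadditivity gives $Q(2T)\le2Q(T)$. We claim that
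$$Q(T)\le56\alpha\quad\Longrightarrow\quad Q(T)\le28\alpha. \tag{1}$$
Starting from a small power of two and doubling, (1) yields $Q(1)\le28\alpha$, as required.

To prove (1), write $Q=Q(T)$ and define
$$S=\{x:q_{2T}(x)\ge\tfrac13\},\qquad S'=\{x:q_{4T}(x)\ge\tfrac{\delta}{48}\},\qquad E=S\cup S'.$$
By Markov's inequality, $|E|\le6Q+192Q/\delta\le200Q/\delta\le\beta$.

We first bound $|S|$ from below. Suppose that $0\le t\le T$ and $\chi(x)\neq\chi(x+t)$. The intervals of radius $2T$ around $x$ and $x+t$ overlap in length at least $3T$. At each point of the overlap, $\chi$ differs from $\chi(x)$ or from $\chi(x+t)$. Hence $q_{2T}(x)+q_{2T}(x+t)\ge\frac34$, and one of the two points lies in $S$. Thus $\Delta(t)\le2|S|$, which gives $|S|\ge Q/2$.

Call $x$ *exceptional* if $x\in A$, or if $A$ fills more than a sixth of $[x-2T,x+2T]$. By Markov's inequality the exceptional points have measure at most $7\alpha$.

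Let $x\in S$ be unexceptional. At least a sixth of the points $y\in[x-2T,x+2T]$ lie outside $A$ and satisfy $\chi(y)\ne\chi(x)$. For uniform $y$ in this interval and uniform $g\in\mathcal G$, we therefore have $\chi(gx)\ne\chi(gy)$ with probability at least $\delta/6$.

For fixed $g$ this probability is at most $4q_{4T}(gx)$. Indeed, $g$ maps the interval into $[gx-4T,gx+4T]$, and $g^{-1}$ at most doubles measure. So the average of $q_{4T}(gx)$ over $g$ is at least $\delta/24$. Since $q_{4T}\le1$, we get $gx\in S'$ for at least a fraction $\delta/48$ of the maps $g$.

Integrating over $x$ and applying Lemma 1,
$$\Bigl(\frac Q2-7\alpha\Bigr)\frac\delta{48}\le\frac1{2D}\sum_{g\in\mathcal G}|E\cap g^{-1}E|\le\eta\,\frac{200Q}\delta=\frac{\delta Q}{200}.$$
Hence $Q/2-7\alpha\le Q/4$, which proves (1). ∎

**The equations.** Let $W=\mathbb F_2^k$.

**Lemma 3.** *There are nonzero linear forms $\lambda_1,\dots,\lambda_D,\mu_1,\dots,\mu_D$ on $W$ such that:*

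*(a) every nonempty subfamily with sum zero has at least $2\delta D$ members;*

*(b) for each $w\ne0$, at least $2\delta D$ indices $b$ satisfy $\lambda_b(w)=1$.*

*Proof.* Choose the forms independently and uniformly, and let $h$ be the binary entropy function. Property (a) fails with probability at most $2^{2Dh(\delta)-k}$, and (b) with probability at most $2^{k+Dh(2\delta)-D}$. Both numbers are less than $2^{-D/3}$, so some choice satisfies both properties. Since $2\delta D\ge2$, property (a) makes each form nonzero. ∎

Fix such forms. Since $k<D$, we can also fix a vector $\bar\xi\in\mathbb F_2^D$ that is not of the form $(\lambda_b(w)+\mu_b(w))_{b}$ for any $w\in W$. Everything chosen so far is an absolute constant.

Now let $L\ge16$ be the length of the list. For $i\in\mathbb Z$ put
$$I_i=[i/L,(i+1)/L),\qquad \sigma_b(i)=\lfloor Lg_b(i/L)\rfloor.$$
The map $\sigma_b$ is nondecreasing, with $\sigma_b(i+L)=\sigma_b(i)+L$ and $\sigma_b(i+2)>\sigma_b(i)$. It therefore induces a map on $\mathbb Z_L$ that is at most two-to-one.

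Let $\Omega_L$ be the space of vectors $\omega$ with components $\omega_i\in W$ and $\omega_{b,i}\in\mathbb F_2$, for $i\in\mathbb Z_L$ and $1\le b\le D$. It has $(k+D)L$ binary coordinates, and $|\omega|$ denotes the Hamming weight. Define a linear map $\partial:W^{\mathbb Z_L}\to\Omega_L$ and a vector $\xi\in\Omega_L$ by
$$
\begin{aligned}
(\partial\gamma)_i&=\gamma_i+\gamma_{i+1}, &\qquad \xi_i&=0,\\
(\partial\gamma)_{b,i}&=\lambda_b(\gamma_i)+\mu_b(\gamma_{\sigma_b(i)}), &\qquad \xi_{b,i}&=\bar\xi_b.
\end{aligned}
$$
Our system is $\partial\gamma=\xi$. Put $\varepsilon=\alpha/(4D)$.

**Lemma 4.**

*(i) Every $\gamma$ satisfies $|\xi+\partial\gamma|>\varepsilon L$.*

*(ii) If $z\in\Omega_L$ satisfies $z\cdot\xi=1$, and $z\cdot\partial\gamma=0$ for all $\gamma$, then $|z|>\varepsilon L$.*

*Proof.* (i) Suppose that $|\xi+\partial\gamma|\le\varepsilon L$. Let $\chi$ be the pattern with value $\gamma_i$ on $I_i$. Let $A$ be the union of those $I_i$ for which, for some $b$, either $(\xi+\partial\gamma)_{b,i}=1$ or $\gamma$ is not constant on $\{\sigma_b(i),\sigma_b(i)+1,\sigma_b(i)+2\}$. Each nonzero coordinate of $\xi+\partial\gamma$ accounts for at most $4D$ intervals per period, so $|A|\le\alpha$.

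If $x\in I_i$, then $g_bx$ lies in one of $I_{\sigma_b(i)},I_{\sigma_b(i)+1},I_{\sigma_b(i)+2}$. Consequently
$$\lambda_b(\chi(x))+\mu_b(\chi(g_bx))=\bar\xi_b\qquad\text{for all }x\notin A\text{ and all }b. \tag{2}$$
Let $x,y\notin A$ and $\chi(x)\ne\chi(y)$. By Lemma 3(b), at least $2\delta D$ indices $b$ have $\lambda_b(\chi(x))\ne\lambda_b(\chi(y))$. For these, (2) gives $\chi(g_bx)\ne\chi(g_by)$. So Lemma 2 applies.

Here $\chi$ has period 1, so $\int_0^1\Delta$ is the probability that it differs at two independent uniform points of $[0,1)$. Hence for some $w$ the set $N=\{x:\chi(x)\ne w\}$ has measure at most $28\alpha$. For each $b$, the set $A\cup N\cup g_b^{-1}N$ has measure at most $85\alpha<1$. At a point outside it, (2) reads $\lambda_b(w)+\mu_b(w)=\bar\xi_b$. This contradicts the choice of $\bar\xi$.

(ii) Suppose that $|z|\le\varepsilon L$. For every $b$ and every integer $j$ with $z_{b,j\bmod L}=1$, place a *mark* of kind $\lambda_b$ at $j/L$ and a mark of kind $\mu_b$ at $g_b(j/L)$. There are $2D$ kinds, and the marks repeat with period 1. The increasing map $g_b$ takes the marks of kind $\lambda_b$ bijectively to those of kind $\mu_b$.

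Regard each $z_i$ as a linear form on $W$. The coefficient of $\gamma_i$ in $z\cdot\partial\gamma$ vanishes, which says that
$$\text{the forms of the marks in }I_i\text{ sum to }z_{i-1}+z_i. \tag{3}$$
Define $\chi:\mathbb R\to\mathbb F_2^{2D}$ by requiring that $\chi(0)=0$ and that, for $x<y$, the vector $\chi(x)+\chi(y)$ lists the parity of the number of marks of each kind in $(x,y]$. This is a pattern. Let $A$ be the union of those $I_i$ that contain a mark or have $z_i\ne0$. Then $|A|\le2\varepsilon\le\alpha$.

Let $x<y$ lie outside $A$, with $x\in I_i$ and $y\in I_{i'}$. The marks in $(x,y]$ are those in $I_{i+1}\cup\dots\cup I_{i'}$. By (3) their forms sum to $z_i+z_{i'}=0$. If $\chi(x)\ne\chi(y)$, Lemma 3(a) shows that at least $2\delta D$ kinds occur an odd number of times.

If $\lambda_b$ is such a kind, then $(g_bx,g_by]$ contains an odd number of marks of kind $\mu_b$, so $\chi(g_bx)\ne\chi(g_by)$. If $\mu_b$ is such a kind, then likewise $\chi(g_b^{-1}x)\ne\chi(g_b^{-1}y)$. So Lemma 2 applies, and by subadditivity
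$$\Delta(1)\le\int_0^1\bigl(\Delta(t)+\Delta(1-t)\bigr)\,dt\le56\alpha<1.$$
But $z\cdot\xi=1$ implies that some kind has an odd number of marks per period. Then $\chi(x)\ne\chi(x+1)$ for all $x$, so $\Delta(1)=1$, a contradiction. ∎

## 4 Forcing objects to be renamed

We now store a vector $\omega\in\Omega_L$ in a heap. Adding $\partial\gamma$ to $\omega$ will amount to renaming objects, whereas adding $\xi$ will be a large change under any renaming. We first use a large constant number of fields, and reduce it to two at the end.

**Equations as heaps.** The following lemma lets us keep the positions of the list apart, even when a few pointers are disregarded.

**Lemma 5.** *There are permutations $\rho_1,\dots,\rho_{12}$ of $\mathbb Z_L$ such that for every permutation $\psi$ of $\mathbb Z_L$, at least half of the points $i$ moved by $\psi$ satisfy $\psi(\rho_j(i))\ne\rho_j(\psi(i))$ for some $j$.*

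*Proof.* Choose the $\rho_j$ independently and uniformly. Suppose that $\psi$ moves $t\ge2$ points and violates the claim. Each pair $\{i,\psi(i)\}$ meets the pairs of at most two other points. So there is a set $J$ of $\lceil t/6\rceil$ moved points, with disjoint pairs, such that $\rho_j(\psi(i))=\psi(\rho_j(i))$ for all $i\in J$ and all $j$.

Fix $\psi$ and $J$. For each $i\in J$ in turn, reveal $\rho_j(i)$ and then $\rho_j(\psi(i))$. The second value is uniform among at least $L/2$ possibilities. So all the equations hold with probability at most $(2/L)^{2t}$. There are at most $L^t2^t$ choices of $\psi$ and $J$, and $\sum_{t\ge2}(8/L)^t<1$. ∎

For $\omega\in\Omega_L$ we define a structure $G(\omega)$ with three sorts of objects: *cells* $(i,w)$, *wires* $[b,i,t]$ and *anchors* $\langle i\rangle$. Here $i\in\mathbb Z_L$, $w\in W$, $1\le b\le D$ and $t\in\mathbb F_2$. The fields are
$$
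\begin{aligned}
(i,w).\mathit{add}_v&=(i,w+v)&&(v\in W),\\
(i,w).\mathit{next}&=(i+1,\,w+\omega_i),\\
(i,w).\mathit{out}_b&=[b,i,\lambda_b(w)+\omega_{b,i}],\\
(\sigma_b(i),w).\mathit{in}_{b,h}&=[b,i,\mu_b(w)],\\
(i,w).\mathit{anchor}&=\langle i\rangle,\\
\langle i\rangle.\mathit{link}_j&=\langle\rho_j(i)\rangle&&(1\le j\le12).
\end{aligned}
$$
In the fourth line, $h\in\{1,2\}$ is the rank of $i$ among the preimages of $\sigma_b(i)$. All remaining fields are $nil$.

The structure has $(2^k+2D+1)L$ objects and bounded in-degree, and every object is reachable from every cell. For each $\gamma$, the map
$$(i,w)\mapsto(i,w+\gamma_i),\qquad[b,i,t]\mapsto[b,i,t+\mu_b(\gamma_{\sigma_b(i)})],\qquad\langle i\rangle\mapsto\langle i\rangle \tag{4}$$
is an isomorphism from $G(\omega)$ to $G(\omega+\partial\gamma)$, as one checks on the six lines above. The next lemma is an approximate converse.

**Lemma 6.** *Let $H$ and $H'$ be heaps consisting of $G(\omega)$ and $G(\omega')$ respectively, and possibly of further objects whose next and link fields are $nil$. If $K\sim H$ and $K'\sim H'$, then some $\gamma$ satisfies*
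$$|\omega+\omega'+\partial\gamma|\le12D\cdot d(K,K').$$
*Moreover, every isomorphism from $H$ to $H'$ acts on the cells as in (4), for some $\gamma$ with $\omega'=\omega+\partial\gamma$.*

*Proof.* Let $d=d(K,K')$. Define a partial injection $\varphi$ from the objects of $H$ to those of $H'$ by matching objects that receive the same number in $K$ and in $K'$. Call an object $o$ of $H$ *good* if its number has the same record in $K$ and $K'$. All but at most $d$ objects are good. For good $o$ we have $\varphi(o.f)=\varphi(o).f$ for every field $f$, where $\varphi(nil)=nil$. In particular, good cells go to cells and good anchors go to anchors.

Choose a permutation $\psi$ such that $\psi(i)=i'$ whenever $\varphi\langle i\rangle=\langle i'\rangle$. If $\langle i\rangle$ is good, then $\psi(\rho_j(i))=\rho_j(\psi(i))$ for all $j$. By Lemma 5, $\psi$ moves at most $2d$ points.

Call a position $i$ *clean* if $\psi(i)=i$ and all cells $(i,w)$ are good. At most $3d$ positions are not clean. For clean $i$, the field *anchor* shows that $\varphi(i,0)=(i,\gamma_i)$ for some $\gamma_i$. The fields $\mathit{add}_w$ then give $\varphi(i,w)=(i,w+\gamma_i)$. Put $\gamma_i=0$ at the other positions.

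If $i$ and $i+1$ are clean, the field *next* of $(i,0)$ gives $\omega_i+\gamma_{i+1}=\gamma_i+\omega'_i$.

Suppose that $i$ and $j=\sigma_b(i)$ are clean. Since $\mu_b\ne0$, the *in* fields at position $j$ give $\varphi[b,i,t]=[b,i,t+\mu_b(\gamma_j)]$ for both values of $t$. The field $\mathit{out}_b$ of $(i,0)$ then gives $\omega_{b,i}+\mu_b(\gamma_j)=\lambda_b(\gamma_i)+\omega'_{b,i}$.

So $\omega+\omega'+\partial\gamma$ vanishes on every coordinate that involves only clean positions. Each position is involved in at most $2k+3D=4D$ coordinates, which proves the bound. For the last statement take $K=K'$ and let $\varphi$ be the given isomorphism. Then all positions are clean. ∎

**From small changes to large ones.** Variables must point somewhere into the structure, and the map (4) moves their values. We describe these values by an additional vector $\theta$.

**Lemma 7.** *Let $\Theta$ be a finite vector space over $\mathbb F_2$, and let $\iota:W^{\mathbb Z_L}\to\Theta$ be linear. For $(\omega,\theta)\in\Omega_L\times\Theta$ let $H(\omega,\theta)$ be a heap containing $G(\omega)$ as in Lemma 6. Assume that $H(\omega+\partial\gamma,\theta+\iota\gamma)\sim H(\omega,\theta)$ for all $\gamma$. For a canonical naming $\kappa$ put $K(\omega,\theta)=\kappa(H(\omega,\theta))$ and*
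$$e(u,v)=\mathbb E_{\omega,\theta}\;d\bigl(K(\omega,\theta),K(\omega+u,\theta+v)\bigr).$$
*Then*
$$\frac{k+D}{\varepsilon}\;\mathbb E_a\,e(a,0)+2\,\mathbb E_v\,e(0,v)\ \ge\ \frac{\varepsilon L}{12D}.$$
*All expectations are uniform, with $a$ ranging over the unit vectors of $\Omega_L$ and $v$ over $\Theta$.*

*Proof.* Lemma 6 and Lemma 4(i) give $e(\xi,0)\ge\varepsilon L/(12D)$. We show that the left-hand side is at least $e(\xi,0)$.

For a number $m$ and a record $R$, let $\Phi_{m,R}(\omega,\theta)$ be 1 if $m$ has record $R$ in $K(\omega,\theta)$, and 0 otherwise. Only finitely many of these functions are nonconstant. The sum of their squared differences at two arguments is twice the distance $d$ between the two heaps.

Index the characters of $\Omega_L\times\Theta$ by pairs $(z,\zeta)$. Put $\nu(z,\zeta)=2\sum\widehat\Phi_{m,R}(z,\zeta)^2$, where the sum is over the nonconstant functions. Parseval's identity gives
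$$e(u,v)=\sum_{z\cdot u+\zeta\cdot v=1}\nu(z,\zeta).$$
So the left-hand side in the lemma equals
$$\sum_{z,\zeta}\nu(z,\zeta)\Bigl(\frac{|z|}{\varepsilon L}+[\zeta\ne0]\Bigr).$$
It suffices to show that the bracket is at least 1 whenever $\nu(z,\zeta)>0$ and $z\cdot\xi=1$. This is clear if $\zeta\ne0$.

Since $\kappa$ is canonical, each $\Phi_{m,R}$ is invariant under adding $(\partial\gamma,\iota\gamma)$. Hence $\nu(z,\zeta)>0$ implies $z\cdot\partial\gamma+\zeta\cdot\iota\gamma=0$ for all $\gamma$. If $\zeta=0$, Lemma 4(ii) now gives $|z|>\varepsilon L$. ∎

**Two fields suffice.** Given fields $f_1,\dots,f_R$, encode each object by a chain of $R$ objects linked by a field *tl* and ending in $nil$. In the $j$-th of them, a field *hd* points to the head of the chain that encodes the value of $f_j$. Variables point to heads. With one extra variable, which is reset to $nil$ afterwards, each assignment is simulated by $O(R)$ assignments. The encoding preserves and reflects isomorphism.

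A canonical naming $\kappa$ for two fields induces one, $\kappa^*$, for $R$ fields: encode, apply $\kappa$, and give each object the number of its head. Heads are recognized by the length of their *tl* chain. So if a chain has the same records in two encodings, its head has the same record in the two decoded heaps. The chains within one encoding are disjoint. Hence every cost under $\kappa^*$ is at most twice the corresponding cost under $\kappa$. For constant $R$, lower bounds thus pass to two fields with a constant loss.

We can now prove the main result. It concerns the program $\mathit{main}::(B_1+\dots+B_q);\mathit{main}$, which repeatedly executes a nondeterministically chosen command.

**Theorem 1 (Linear cost).** *There are a constant $c>0$ and commands $B_1,\dots,B_q$, over seven variables and two fields, with the following property. For every sufficiently large $n$ there is a finite set $\mathcal H_n$ of isomorphism classes of heaps with at most $n$ objects such that:*

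1. *From any member of $\mathcal H_n$, the classes reachable by the commands are exactly those in $\mathcal H_n$. No step of these executions creates garbage, and all in-degrees are bounded by a constant.*
2. *For every canonical naming $\kappa$, and for uniformly chosen $H\in\mathcal H_n$ and $j\in\{1,\dots,q\}$,*
$$\mathbb E\;d\bigl(\kappa(H),\kappa(B_j(H))\bigr)\ge cn.$$

*Proof.* By the encoding above, it suffices to use six variables and the fields of $G(\omega)$, and to prove a bound $\Omega(L)$. We then take $L$ as large as $n$ allows.

A *state* is a triple $(\omega,\theta,o)$, where $\omega\in\Omega_L$, $\theta\in W$ and $o$ is a cell. Its heap is $G(\omega)$, with a variable $r$ pointing to $(0,\theta)$, a variable $p$ pointing to $o$, and four auxiliary variables equal to $nil$. The commands are
$$p:=r.\mathit{add}_0,\qquad p:=p.\mathit{next},\qquad p:=p.\mathit{add}_v,\qquad r:=r.\mathit{add}_v\qquad(v\in W),$$
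together with $k+D$ *flips*.

A flip is given by a field $f$ and a nonzero $u\in W$. For each unordered pair $\{v,v+u\}$ it executes
$$y:=p.\mathit{add}_v;\quad y':=p.\mathit{add}_{v+u};\quad t:=y.f;\quad t':=y'.f;\quad y.f:=t';\quad y'.f:=t,$$
and at the end it resets $y,y',t,t'$ to $nil$. Suppose that $p$ is at position $i$. Taking $f=\mathit{next}$ and $u$ a unit vector flips one bit of $\omega_i$. Taking $f=\mathit{out}_b$ and a fixed $u$ with $\lambda_b(u)=1$ flips $\omega_{b,i}$.

These commands do not depend on $L$. They take states to states, and every state can be reached from every other. During a flip the cells remain strongly connected and the wires remain reachable through the *in* fields. This proves the first claim.

The vectors $\gamma$ act on states by (4). The action is free, because $\partial\gamma=0$ and $\gamma_0=0$ force $\gamma=0$. By Lemma 6 its orbits are exactly the isomorphism classes. A uniform state therefore gives a uniform class.

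Let $M$ be the largest average cost of a command on a uniform state. Apply Lemma 7 with $\Theta=W$, $\iota\gamma=\gamma_0$, and $H(\omega,\theta)$ the heap of the state $(\omega,\theta,(0,\theta))$. The first command takes any state $(\omega,\theta,o)$ to this one.

Each flip, and each command $r:=r.\mathit{add}_v$, permutes the states. Take a uniform state and its image under one of these commands, and apply the first command to both. By the triangle inequality, the two resulting representatives have average distance at most $3M$.

For the command $r:=r.\mathit{add}_v$ this says that $e(0,v)\le3M$. The position of $p$ is uniform and independent of $(\omega,\theta)$, so averaging over the flips gives $\mathbb E_a\,e(a,0)\le3M$. Lemma 7 now yields $M=\Omega(L)$. The average over all commands is at least $M/q$. ∎

**Corollary 1.** *For every canonical naming, a constant fraction of the pairs $(H,j)$ in Theorem 1 have cost $\Omega(n)$. For every randomized canonical naming over at least seven variables and two fields, some single assignment on a heap with at most $n$ objects creates no garbage and has expected cost $\Omega(n)$.*

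*Proof.* The first statement holds because no cost exceeds $2n$. For the second, average Theorem 1 over $\kappa$ to find a pair $(H,j)$ of expected cost at least $cn$. The command $B_j$ has constant length, so the triangle inequality gives the required assignment. ∎

**Along a single execution.** In the program above, the variable $p$ returns to the start of the list in one step but needs many steps to come back. So Theorem 1 does not bound the average cost along one execution. An index into the list gives such a bound.

**Theorem 2.** *There is a constant $c>0$ such that for every sufficiently large $n$ there is a probability distribution on infinite executions, each given by an initial heap and a sequence of assignments, with the following properties. The executions use seven variables, two fields and at most $n$ objects, and create no garbage. For every canonical naming and every $t\ge n$, the first $t$ steps have expected total cost at least $ct\sqrt n$.*

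*Proof.* Again we may use six variables and a constant number of fields. Take $L=m^2$ and $\Theta=W^m$. Let $H(\omega,\theta)$ consist of $G(\omega)$ and a cyclic list of $m$ index objects, which use two new fields. For $0\le j<m$, the $j$-th index object points to the cell $(jm,\theta_j)$. The variable $r$ points to index object 0, and all other variables are $nil$. Lemma 7 applies with $\iota\gamma=(\gamma_{jm})_j$.

Start from a uniform $(\omega,\theta)$ and proceed in rounds. In each round, first add an independent uniform unit vector to $\omega$. To do so, move $p$ along the index and then along *next* to the required position, perform the flip, and reset $p$. Then add an independent uniform $v\in\Theta$ to $\theta$, in one pass over the index, and reset all variables except $r$.

A round takes $O(m)$ steps, and $(\omega,\theta)$ remains uniform. By the triangle inequality, the expected cost of a round is at least $\mathbb E_a\,e(a,0)+\mathbb E_v\,e(0,v)$. By Lemma 7 this is $\Omega(m^2)$. The first $t$ steps contain $\Omega(t/m)$ complete rounds, and we can take $m$ of order $\sqrt n$. ∎

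## 5 Naming heaps with little sharing

**Definition 2.** The *sharing* of a heap is $\sum_o\max(0,\mathrm{indeg}(o)-1)$, where the sum is over its objects.

Singly linked lists and trees have sharing 0, while the heaps of Section 4 have linear sharing. We show that the cost can be kept close to the sharing. We treat strings first, then forests, and then heaps. Throughout, $n\ge2$, and constants may depend on $V$ and $F$.

**Parsing strings.** We use the randomized parsing of [7], which builds on [14, 12]. A nonempty string is rewritten in stages $t=1,2,\dots$, until one symbol remains. Each stage cuts the string into blocks and replaces every block of length at least two by the symbol $(t,\text{block})$.

In an odd stage the blocks are the maximal runs of equal symbols. In an even stage each possible symbol has an independent fair coin, shared by all strings. Two neighbours form a block if the first has heads and the second has tails. All other blocks are single symbols.

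After an odd stage, neighbours are distinct, so each pair of them merges in the next stage with probability $\frac14$. For a string of length at most $n$, the probability that more than $2t$ stages are needed is therefore at most $n(3/4)^t$.

The last symbol describes a parse tree, which we make binary. A run of $m$ copies of $a$ becomes the tree $a^{(m)}$, where $a^{(1)}=a$ and $a^{(m)}=(a^{(m')},a^{(m-m')})$, with $m'$ the largest power of two smaller than $m$. This gives an ordered binary tree $T(w)$ whose leaves spell the string $w$. Let $N(w)$ be the vector that counts, for each leaf-labelled binary tree, its occurrences as a subtree of $T(w)$.

**Lemma 8.** *If $u$ and $v$ are nonempty and $|uv|\le n$, then $\mathbb E\,\|N(uv)-N(u)-N(v)\|_1=O(\log^3n)$.*

*Proof.* After $t$ stages, the strings $u$, $v$ and $uv$ have the forms $xy_1$, $y_2z$ and $xyz$, where $y,y_1,y_2$ have length at most $2t$. This follows by induction. Whether a stage cuts between two neighbours depends only on those two symbols. So all blocks before the one containing the last symbol of $x$ are common to $u$ and $uv$. Likewise, all blocks after the one containing the first symbol of $z$ are common to $v$ and $uv$.

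At stage $t$, all but $O(t)$ blocks of $uv$ are thus matched with equal blocks of $u$ and $v$, and conversely. An even stage contributes $O(t)$ to the norm.

In an odd stage, a run of length $m$ creates $\lfloor m/2^j\rfloor$ subtrees $a^{(2^j)}$ for each $j\ge1$, and at most $\log_2m$ other subtrees. For each symbol $a$, compare the total lengths of its unmatched runs on the two sides. Their difference is the difference between the numbers of occurrences of $a$. Summed over $a$, the absolute values of these differences are $O(t)$. Rounding adds at most one for each unmatched run. So each $j\le\log_2n$ contributes $O(t)$, and the stage contributes $O(t\log n)$.

If the three strings need at most $R$ stages, the total is $O(R^2\log n)$. The tail bound above gives $\mathbb E R^2=O(\log^2n)$. ∎

**Naming forests.** A *forest* is a finite set of objects with fields, without cycles and with all in-degrees at most one. An *edit* inserts or deletes one pointer or one isolated object. Records, costs and canonical namings are defined as for heaps.

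**Lemma 9.** *There is a randomized canonical naming of forests under which every edit between forests with at most $n$ objects has expected cost $O(\log^5n)$.*

*Proof.* We describe a forest by a hierarchy of pieces, and then number the pieces of each type.

*Pieces.* The *heavy* child of an object is the child with the largest subtree, with ties broken by the order of the fields. The other children are *light*. The *letter* of an object specifies which field, if any, holds its heavy child, and the isomorphism type of the subtree in each other field. Each maximal path along heavy children spells a string $w$ of letters.

There are three sorts of *pieces*:

- the symbol $\bullet$, which has no parts;
- a letter, whose parts are $\bullet$ and, for each light subtree, the tree $T(w)$ of the heavy path starting at its root;
- a binary tree over letters with at least two leaves, whose parts are its two immediate subtrees.

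Each tree of the forest has a *top piece* $T(w)$, where $w$ is spelled by the heavy path from its root. Unfolding the top pieces into their parts produces one occurrence of $\bullet$ for each object. Let $n_\tau$ count all occurrences of the piece $\tau$ in this unfolding, and let $r_\tau$ count its occurrences as a top piece. Given the coins, these numbers depend only on the isomorphism type of the forest.

Suppose that a pointer leaving $o$ is deleted. Only $o$ and its ancestors can change their letters. A proper ancestor keeps its letter if its child towards $o$ is heavy both before and after the deletion. Any downward path contains at most $\log_2n$ light children, so $O(\log n)$ letters change.

In both forests, split the strings just before and just after $o$ and each object whose letter changes. The resulting multisets of strings agree, apart from $O(\log n)$ single letters. These splits do not depend on the coins. By Lemma 8, the vector $(n_\tau)$ changes by $O(\log^4n)$ in expected $\ell_1$ norm. The vector $(r_\tau)$ changes by at most 3. Inserting a pointer is symmetric, and an isolated object changes both vectors by $O(1)$.

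*Slots.* Create *slots* $(\tau,j)$ for $1\le j\le n_\tau$. The *requests* for $\tau$ are the pairs $(\mathrm{root},j)$ with $1\le j\le r_\tau$, and the triples $(\tau',j,h)$ such that $(\tau',j)$ is a slot and the $h$-th part of $\tau'$ is $\tau$. There are exactly $n_\tau$ of them.

Give every possible slot its own independent random priorities on all possible requests. The slots $(\tau,1),(\tau,2),\dots$ in turn take the remaining request for $\tau$ of highest priority. The resulting matching arranges the slots into a copy of the unfolding. Giving the object in slot $(\bullet,j)$ the number $j$ yields a copy of the forest. It depends only on the isomorphism type and the random choices, so we have defined a randomized canonical naming.

Suppose that one request and one slot are added to a matching of size $m$. When slot $j\le m$ chooses, the two sets of remaining requests differ by one extra element. The choices differ only if this element has the highest priority, which happens with probability $1/(m-j+2)$. So $O(\log n)$ matched pairs change in expectation.

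An edit adds or removes $O(\log^4n)$ requests in expectation, and the priorities are independent of the coins. It therefore changes $O(\log^5n)$ matched pairs in expectation.

*Pointers.* The *first* object of a slot is found by descending through first parts to a letter, and then to its $\bullet$. The *last* object is found in the same way through second parts. Every pointer of the forest is generated by a slot. A binary slot generates the pointer from the last object of its first part to the first object of its second part. A letter slot generates the pointers from its own object to the first objects of its other parts. In both cases the piece determines the field.

A pointer is thus determined by the matched pairs along two descents. If all these pairs survive an edit, so does the pointer. Consider a matched pair with slot $S$. A pointer whose descents use this pair either leaves the last object of $S$ or enters the first object of $S$. There are at most $|F|+1$ such pointers. So the number of changed records is at most a constant times the number of changed pairs. ∎

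**Theorem 3 (Cost and sharing).** *For fixed finite sets of variables and fields there is a randomized canonical naming with the following property. Consider any step between two heaps that have at most $n$ objects and sharing at most $s$. If it turns $m$ objects into garbage, then its expected cost is*
$$O\bigl(s+(1+m)\log^5n\bigr).$$

*Proof.* Delete from a heap $H$ all pointers into objects that have in-degree at least two or are values of variables. At most $2s+|V|$ pointers are deleted. Every cycle contains such an object, since the cycle is reachable from a variable. So what remains is a forest $H^\circ$.

Take the representative of $H^\circ$ given by Lemma 9. Among the finitely many heaps $K\sim H$ for which $K^\circ$ equals this representative, let $\kappa(H)$ be the lexicographically least. This is a canonical naming.

A step from $H$ to $H'$ changes the incoming pointers, or the status as a value of a variable, of $O(1+m)$ objects. Each of them has at most one incoming pointer in either forest. So $H^\circ$ is turned into $H'^\circ$ by $O(1+m)$ edits, with deletions performed first. By Lemma 9 their representatives have expected distance $O((1+m)\log^5n)$. Restoring the deleted pointers affects at most $2s+|V|$ records on each side. ∎

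**Corollary 2.** *Fix at least seven variables and two fields, let $n$ be sufficiently large, and let $\log^5n\le s\le n$. Consider the steps that create no garbage, between heaps with at most $n$ objects and sharing at most $s$. The best bound on their expected cost that a randomized canonical naming can guarantee is $\Theta(s)$.*

*Proof.* The upper bound is Theorem 3. For the lower bound, apply Corollary 1 to heaps with at most $s/2$ objects. The heaps it provides use two fields, so their sharing is at most $s$. ∎

## 6 Conclusions

A semantics for pointer programs cannot in general keep one heap per isomorphism class while renaming only a few objects per step. For one fixed program, every choice of representatives changes a constant fraction of the heap on a constant fraction of the transitions. With randomization, the expected cost of the worst step that creates no garbage is determined by the sharing in the heap, up to constant factors and an additive polylogarithmic term.

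**Future work.** The lower bounds are asymptotic, and we have not estimated the constant that comes from the spectral gap theorem. For the amortized cost along an execution chosen independently of the naming, a gap remains between $\sqrt n$ and $n$. Our heaps have fields that map several objects to the same target, and we do not know the randomized cost when every field is injective. Finally, our results do not exclude a cheaply maintained fingerprint of the isomorphism class that is not itself a heap.
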